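\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{result}{Result}

\begin{document}

\title{Effects of Collective Feedback in Priority Queuing Theory: an Essential Singularity and a New Power Law Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unpatched computers host worms, and worms create work for other users. We ask what becomes of the waiting time of a lowest priority task when the time deficit $\beta$ of every individual is increased by $\kappa Q(t)$, where $Q(t)$ is the fraction of the population that has not yet done the task. We work in the Wiener process description of Saichev and Sornette, with an infinite population and with initial backlogs that have finite variance and are independent of $\beta$. For identical individuals at balance ($\beta=0$), any $\kappa>0$ leaves a fraction $Q_\infty>0$ that never completes the task. As $\kappa\to0$, this fraction is asymptotically proportional to $\kappa^{1-2\ln2}e^{-\pi/(4\kappa m)}$, where $m$ is the mean backlog plus the mean procrastination time. The bifurcation moves to a negative $\beta$ and becomes discontinuous. For a class of distributions of $\beta\le0$ that includes the semi-Gaussian, there are two thresholds in $\kappa$. Below the first, $Q(t)$ is of order $1/t$. Between them, $Q(t)\sim C/t^{\alpha}$, with $\alpha$ decreasing continuously from $1/2$ to $0$. Above the second, $Q_\infty>0$. In the intermediate regime, procrastination changes the exponent itself.
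\end{abstract}

\maketitle

\section{Introduction}

Humans respond slowly to many requests. The delays with which emails and letters are answered have heavy tails \cite{Bar,OB}, and outdated browsers stay in use long after an update is released \cite{Mai}. The fraction $Q(t)$ of a population that has not yet acted at time $t$ is often well described by a power law $1/t^\alpha$, sometimes followed by a plateau. The exponent varies: values near $0.3$, $0.5$ and $0.9$ are all reported in Ref.~\cite{Mai}.

Priority queues account for the value $1/2$ \cite{GL}. Saichev and Sornette \cite{SS} obtained it for a target task of lowest priority, from the first passage of a Wiener process whose drift is the ``time deficit'' $\beta$. In their theory, a plateau $Q_\infty$ grows linearly from zero when $\beta$ becomes positive. A regular distribution of $\beta$ among individuals gives $\alpha=1$, and non-regular ones give any $\alpha>1/2$. Procrastination delays the asymptotic regime but leaves its exponent unchanged.

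These individuals are independent of each other. Yet one of the examples behind the theory, the long life of Internet worms, suggests a coupling. Those who have not patched keep a worm alive. The worm generates alerts and repairs, and this extra work keeps people too busy to patch. We therefore ask: \emph{what happens to the bifurcation and to the power laws if the flow of tasks contains a part proportional to $Q(t)$ itself?} The question is delicate because a drift of order $1/\sqrt t$ is marginal for first passage \cite{Bre,KR}, and this is just the drift that a balanced population exerts on itself.

Interacting priority queues have been studied for tasks that must be executed jointly \cite{OV}. Vazquez \cite{Vaz} recently found a discontinuous transition in such a model with strategic agents, and observed non-universal exponents numerically. Our equation is closest to those of Hambly and Ledger \cite{HL}. They treat absorbed diffusions whose coefficients depend on the absorbed fraction, and prove well-posedness and a large population limit on a finite time horizon. Other work concerns feedback through the absorption \emph{rate}, which can cause blow-up \cite{HLS,HM}, and the optimal allocation of a drift among survivors \cite{TT}. To our knowledge, the long-time laws derived below are new. The calculation for identical individuals borrows the idea of a running marginal coupling from Anderson's treatment of the Kondo problem \cite{And} and from the renormalization of parabolic equations \cite{BKL}.

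Section~\ref{sec:model} defines the model and its feedback strength $\kappa$. Section~\ref{sec:same} treats identical individuals. The bifurcation moves to some $\beta_c<0$, where $Q_\infty$ jumps from $0$ to $|\beta_c|/\kappa$. We find the essential singularities, as $\kappa\to0$, of $\beta_c$ and of the plateau at $\beta=0$, each up to one universal constant. Section~\ref{sec:div} turns to regular distributions of $\beta$. The exponent of $Q(t)-Q_\infty$ is then either $1$ or at most $1/2$. For semi-Gaussian and similar distributions, every $\alpha\in(0,1/2)$ occurs as $\kappa$ runs through an interval. Section~\ref{sec:proc} computes this exponent in the limit of strong procrastination, and Section~\ref{sec:end} gives some final remarks.

\section{Model and general properties}\label{sec:model}

\subsection{Formulation in terms of a Wiener process with a self-consistent drift}

We start from the Wiener approximation of Ref.~\cite{SS}, in units where the variance per unit time is one. The work received by an individual up to time $t$, minus the work she could have done, is
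\[
B_t+\beta t+\kappa\int_0^tQ(s)\,ds .
\]
Here $B$ is a standard Wiener process, $\beta$ is her time deficit (normalized as a drift), and the term with $\kappa>0$ is the feedback.

She starts with a backlog $\eta_0\ge0$. Her accumulated free time is the largest amount by which the above process has fallen below $-\eta_0$. As in Ref.~\cite{SS}, she performs the target task at a constant rate $1/\vartheta$ while she is free, so that $\vartheta$ is her mean procrastination time. The task is thus done when the process first reaches $-Y$, where
\begin{equation}\label{Y}
Y=\eta_0+\vartheta\,\mathcal E
\end{equation}
and $\mathcal E$ is an independent exponential variable of mean one. In an infinite population, the waiting time $\T$ and its survival distribution therefore obey
\begin{equation}\label{model}
\begin{gathered}
X_t=Y+B_t+\beta t+\kappa\int_0^tQ(s)\,ds,\\
\T=\inf\{t:X_t\le0\},\qquad Q(t)=\Pr\{\T>t\}.
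\end{gathered}
\end{equation}

All our results concern the system (\ref{model}). We assume throughout that $Y$, $\beta$ and $B$ are independent, that $Y>0$, and that $\E Y^2<\infty$. The special form (\ref{Y}) is used only in Section~\ref{sec:proc}. We put $m=\E Y$ and $Q_\infty=\lim_{t\to\infty}Q(t)$. The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between two positive constants.

\subsection{Uniqueness, continuity and comparison of solutions}

Adding a deterministic drift $h$ to a Wiener process on $[0,t]$ costs a relative entropy $\frac12\int_0^th^2$. By Pinsker's inequality, it changes the probability of any event on $[0,t]$ by at most
\begin{equation}\label{tv}
\frac12\Big(\int_0^th(s)^2ds\Big)^{1/2}.
\end{equation}

For $f$ with values in $[0,1]$, let $\Phi f$ be the survival distribution obtained by putting $f$ in place of $Q$ in the drift. By (\ref{tv}),
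\[
|\Phi f_1-\Phi f_2|^2(t)\le\frac{\kappa^2}4\int_0^t|f_1-f_2|^2ds .
\]
Hence $Q=\Phi Q$ has a unique solution, and $\Phi^nf\to Q$ for every $f$. The same bound and Gronwall's lemma show that the law of $X$ on a bounded interval is continuous in total variation, with respect to $\kappa$ and to a shift of $\beta$.

Since $\Phi$ preserves order, iteration gives
\begin{equation}\label{sub}
\Phi f\ge f\quad\Longrightarrow\quad Q\ge f .
\end{equation}
In particular, $Q$ is nondecreasing in $\kappa$, $\beta$ and $Y$. We shall often use the classical fact that a Wiener process with constant drift $c>0$, started from $x>0$, ever reaches zero with probability $e^{-2cx}$.

\section{Identical individuals: discontinuous bifurcation and essential singularity}\label{sec:same}

In this section $\beta$ is a constant. We describe the population at time $t$ by the measure $u_t(dx)=\kappa\Pr\{X_t\in dx,\T>t\}$, and write $u=u_0$. Its tail, mass and first moment are
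\[
U_t(y)=u_t((y,\infty)),\qquad v(t)=U_t(0)=\kappa Q(t),\qquad g(t)=\int_0^\infty U_t(y)\,dy .
\]
The total drift is $w=\beta+v$, and $W(t)=\int_0^tw$. Optional stopping gives
\begin{equation}\label{moment}
g'=wv,\qquad g(0)=\kappa m .
\end{equation}
The evolution is determined by $u$ and $\beta$, and by uniqueness it can be restarted from $u_t$. We put $V(u,\beta)=\kappa Q_\infty$.

\subsection{Derivation of the discontinuous bifurcation}

Let $\beta\le0$ and $c>0$. Restart the system at time $t$ and apply (\ref{sub}) to the constant total drift $c$. This yields the criterion
\begin{equation}\label{crit}
\beta+\int(1-e^{-2cx})\,u_t(dx)\ge c\quad\Longrightarrow\quad \beta+V\ge c .
\end{equation}

First take $\beta=0$. Then $Q$ is at least the survival distribution without feedback,
\begin{equation}\label{Q0}
Q_0(t)=\E\,\mathrm{erf}\big(Y/\sqrt{2t}\big)=m\sqrt{2/(\pi t)}+O(1/t).
\end{equation}
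Since $Q_0^2$ is not integrable, (\ref{moment}) gives $g\to\infty$. Once $g(t)>1/2$, the premise of (\ref{crit}) holds for small $c$. Thus $V(u,0)>0$.

Now let $\beta_c=\inf\{\beta:V(u,\beta)>0\}$. If $V>0$, then $\beta+V\ge0$, because a negative limiting drift absorbs everybody. Hence $\beta_c\ge-\kappa$, and $\beta+v(t)\ge0$ for all $t$ when $\beta>\beta_c$. By continuity this inequality also holds at $\beta_c$.

Suppose that $\beta\le0$ and $\beta+V=2c>0$. Then $X_t\to\infty$, and the left side of the premise of (\ref{crit}) tends to $2c$. The premise thus holds strictly at some finite $t$, and still holds for a slightly smaller $\beta$. Therefore $\beta>\beta_c$. Applied at $\beta=0$, this gives $\beta_c<0$. Applied at $\beta_c$, it gives $\beta_c+V(u,\beta_c)=0$.

\subsection{Derivation of the relaxation at the bifurcation point}

At $\beta=\beta_c$, the drift $w(t)=\kappa(Q(t)-Q_\infty)$ decreases to zero, so the premise of (\ref{crit}) fails for all $t$ and all $c>0$. Put $z=W/\sqrt t$, fix $\rho\in(0,1/2)$, and choose $c=\rho W/t$. Since
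\[
\int e^{-2cx}u_t(dx)\le\kappa\,\E e^{-2c(B_t+W)}=\kappa e^{-2\rho(1-\rho)z^2},
\]
this failure implies
\[
tz'=\sqrt t\,w-\frac z2<-\Big(\frac12-\rho\Big)z+\kappa\sqrt t\,e^{-2\rho(1-\rho)z^2}.
\]
For large $t$, the right side is below $-1$ whenever $z^2\ge\ln t/(4\rho(1-\rho))$. So $z$ falls below this increasing curve and cannot cross it again. Letting $\rho\to1/2$ gives $\limsup z^2/\ln t\le1$.

For the opposite bound, fix $\varepsilon\in(0,1)$. Choose $L$ such that $\Pr\{Y+B_{\varepsilon t}>L\sqrt t\}\le Q_\infty/2$ for $t\ge1$. If $Y+B_{\varepsilon t}\le L\sqrt t$ and $B_t-B_{\varepsilon t}\le-(z(t)+L)\sqrt t$, then $\T\le t$. Consequently
\[
\frac{\kappa Q_\infty}2\Pr\{B_{1-\varepsilon}\ge z(t)+L\}\le w(\varepsilon t)\le\frac{W(t)}{\varepsilon t}\le t^{-1/2+o(1)} .
\]
The Gaussian tail gives $\liminf z^2/\ln t\ge1-\varepsilon$. Hence $W\sim\sqrt{t\ln t}$. Since $w$ is monotone, the monotone density theorem \cite{BGT} allows this relation to be differentiated. We have proved the following.

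\begin{result}\label{r1}
For identical individuals and every $\kappa>0$, there is a $\beta_c<0$ such that $Q_\infty=0$ for $\beta<\beta_c$ and $Q_\infty>0$ for $\beta\ge\beta_c$. At $\beta=\beta_c$,
\[
Q_\infty=\frac{|\beta_c|}{\kappa},\qquad Q(t)-Q_\infty\sim\frac1{2\kappa}\sqrt{\frac{\ln t}{t}}\quad(t\to\infty).
\]
\end{result}

At the threshold, those who never patch create exactly the work needed to keep themselves at balance. The amplitude of the relaxation does not depend on the backlog or on procrastination.

\subsection{A comparison principle for the plateau and the threshold}\label{sec:comp}

Let $Z(u)$ denote either $V(u,0)$ or $b(u)=|\beta_c|$. The \emph{associated evolution} has $\beta=0$ in the first case and $\beta=-b(u)$ in the second. In both cases $w\ge0$ and $0<Z<\infty$. We need three properties.

(i) \emph{Along the associated evolution, $Z(u_t)=Z(u)$.} This is clear for $V$. For $b=b(u)$, the relation $V(u_t,-b)=b>0$ gives $b(u_t)\ge b$. Then $b(u_t)=V(u_t,-b(u_t))\le V(u_t,-b)=b$.

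(ii) \emph{Replacing the tail $U(y)$ by $LU(Ly)$ multiplies $Z$ by $L$.} This is the scale invariance of $B$.

(iii) \emph{If $\int_0^aU\le\int_0^a\hat U$ for all $a>0$, then $Z(u)\le Z(\hat u)$.}

To prove (iii), let $\mathcal C$ be the cone of bounded, nonnegative, nondecreasing, concave functions on $(0,\infty)$. Its elements are positive mixtures of $1$ and of the functions $\min(x,a)$. The hypothesis therefore gives $\int h\,du\le\int h\,d\hat u$ for all $h\in\mathcal C$.

The heat semigroup with absorption at zero preserves $\mathcal C$. Indeed, at time $s$ it maps $1$ to $\mathrm{erf}(x/\sqrt{2s})$, and $\min(x,a)$ to a function with the nonincreasing derivative $\Pr\{|x+B_s|<a\}$. The shifts $h\mapsto h(\cdot+c)$ with $c\ge0$ also preserve $\mathcal C$. It follows that
\[
h(x)=\Pr\{x+B_s+W(s)>0\ \text{for all}\ s\le t\}
\]
belongs to $\mathcal C$ when $W$ is a nondecreasing step function with $W(0)=0$. For continuous nondecreasing $W$, uniform approximation gives convergence at every continuity point of the monotone function $h$, so again $h\in\mathcal C$.

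Now drive the population $\hat u$ with the drift of the evolution associated with $u$. At every time, its surviving mass is at least $v(t)$. By (\ref{sub}), $V(\hat u,\beta)\ge V(u,\beta)$ for the associated $\beta$. This proves (iii) in both cases.

\subsection{Expansion of the backlog profile for weak feedback}

In the next two subsections, $C$ denotes absolute constants and $C_Y$ constants that depend on the law of $Y$. On the half-line, let
\[
n_t(x,y)=\frac{e^{-(x-y)^2/2t}+e^{-(x+y)^2/2t}}{\sqrt{2\pi t}},\qquad G_t(y)=n_t(0,y),
\]
and let $N_t$ be the operator with kernel $n_t$. We use the norms
\[
\|f\|_t=\int_0^\infty|f|\,dy+\sqrt t\,\sup|f| .
\]

Take a smooth $\varphi$ with compact support in $(0,\infty)$. The function $\int_0^xN_{t-s}\varphi$ solves the backward heat equation and vanishes at $x=0$. Applying It\^o's formula to it up to time $\min(t,\T)$, and varying $\varphi$, gives
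\[
U_t=N_tU_0+\int_0^tw(s)\,N_{t-s}u_s\,ds .
\]
Both sides are right-continuous in $y$, so this holds at $y=0$ too. Integrating by parts and using (\ref{moment}), we rewrite it as
\begin{equation}\label{duh}
U_t=g(t)G_t+R_t+\int_0^tw(s)\,\mathcal L_{s,t}U_s\,ds ,
\end{equation}
where $R_t=N_tU_0-g(0)G_t$ and
\[
\mathcal L_{s,t}f=f(0)(G_{t-s}-G_t)+\int_0^\infty\partial_xn_{t-s}(x,\cdot)f(x)\,dx .
\]
These terms satisfy
\begin{equation}\label{bounds}
\|R_t\|_t\le C_Y\,g(0)\,t^{-1/4},\qquad \|\mathcal L_{s,t}f\|_t\le\frac{C\|f\|_s}{\sqrt{t-s}} .
\end{equation}
The first bound follows from $\|n_t(x,\cdot)-G_t\|_t\le C\min(1,x/\sqrt t)\le Cx^{1/2}t^{-1/4}$. For the second, note that $|f(0)|\le\|f\|_s/\sqrt s$. When $s\le t/2$, use $\|G_{t-s}-G_t\|_t\le Cs/t$ and $\|\partial_xn_{t-s}(x,\cdot)\|_t\le C/\sqrt t$. When $s>t/2$, use $\|G_{t-s}-G_t\|_t\le C\sqrt{t/(t-s)}$ and the fact that $|\partial_xn_{t-s}|$ has integral at most $C/\sqrt{t-s}$ in either variable.

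Fix a small $\delta>0$, and suppose that
\begin{equation}\label{window}
g(t)<\delta,\qquad |\beta|<g(t)^2v(t)
\end{equation}
at $t=0$. Let $t_\delta$ be the first time at which one of these inequalities fails. Up to $t_\delta$ we have $w=v(1+O(g^2))$ and $0\le w\le2v$, so $g$ is nondecreasing.

The first two terms of (\ref{duh}) add up to $N_tU_0+(g(t)-g(0))G_t$, whose norm is at most $2g(t)$. Since $w(s)\le2\|U_s\|_s/\sqrt s$, we obtain
\[
\|U_t\|_t\le2g(t)+C\sup_{s\le t}\|U_s\|_s^2 .
\]
The function $\|U_t\|_t=g(t)+\sqrt t\,v(t)$ is continuous and starts from $g(0)$. If $\delta$ is below an absolute constant, it therefore stays below $3g(t)$ up to $t_\delta$.

Write $g=g(t)$. For $s\le t\le t_\delta$, Eq.~(\ref{moment}) now gives $g-g(s)\le8g^2\ln(t/s)$, and (\ref{duh}) gives
\[
\|U_s-gG_s\|_s\le Cg^2\big(1+\ln(t/s)\big)+C_Y\,g\,s^{-1/4}.
\]
Insert this estimate in the integral in (\ref{duh}), both for $U_s$ and for $w(s)=U_s(0)(1+O(g^2))$. The errors are integrable against $ds/\sqrt{s(t-s)}$, and we find
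\begin{equation}\label{expand}
\|U_t-gG_t-g^2\Psi_t\|_t\le Cg^3+C_Y\,g\,t^{-1/4},\qquad \Psi_t=\int_0^tG_s(0)\,\mathcal L_{s,t}G_s\,ds .
\end{equation}
By scaling, $\Psi_t(y)=t^{-1/2}\Psi_1(y/\sqrt t)$, and $\|\Psi_t\|_t\le C$ by (\ref{bounds}).

Finally, $\mathcal L_{s,t}G_s=N_{t-s}(-G_s')-G_s(0)G_t$. A Gaussian integral shows that its value at $y=0$ is $G_s(0)G_t(0)(\sqrt{1-s/t}-1)$. Thus
\begin{equation}\label{omega}
\Psi_t(0)=-\frac{2\omega}{\pi}G_t(0),\qquad \omega=\int_0^1\frac{1-\sqrt{1-x}}{x}\,dx=2-2\ln2 .
\end{equation}

\subsection{Derivation of the essential singularity}

Evaluating (\ref{expand}) at $y=0$ and using (\ref{moment}) and (\ref{omega}), we obtain for $1\le t\le t_\delta$
\begin{equation}\label{flow}
tg'=\frac2\pi g^2\Big[1-\frac{4\omega}\pi g+e(t)\Big],\qquad |e(t)|\le Cg^2+C_Yt^{-1/4}.
\end{equation}
The first moment $g$ thus plays the role of a running coupling. To integrate (\ref{flow}), define
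\begin{equation}\label{ell}
\Lambda(g)=g^\omega e^{-\pi/(4g)},\qquad
\frac1\ell=\lim_{t\to\infty}\frac1{\sqrt t}\exp\Big(\frac\pi{4m^2}\int_0^tQ_0(s)^2ds\Big),
\end{equation}
and put $\Lambda_0=\Lambda(\kappa m)/\ell$. By (\ref{Q0}), the limit exists and $0<\ell<\infty$.

Assume that $|\beta|\le D\Lambda_0$ for a fixed $D$, and let $\kappa\to0$. Then $|\beta|$ is smaller than any power of $\kappa$. On a fixed interval $[0,t_1]$, we have $v=\kappa(Q_0+o(1))$ by (\ref{tv}). Hence $t_\delta>t_1$ for small $\kappa$, and
\[
g(t_1)=\kappa m+\kappa^2\int_0^{t_1}Q_0^2\,ds+o(\kappa^2).
\]
By (\ref{ell}), if $t_1$ is large and then $\kappa$ is small, $\Lambda(g(t_1))/\sqrt{t_1}$ is within a factor $e^{\delta}$ of $\Lambda_0$.

We also take $t_1$ so large that $C_Yt_1^{-1/4}\le\delta$. On $[t_1,t_\delta]$ we then have $tg'\ge g^2/2$ and $\sqrt t\,v\ge g/2$, and (\ref{flow}) gives
\[
\Big|\frac{d}{dt}\ln\frac{\Lambda(g(t))}{\sqrt t}\Big|\le Cg'(t)+C_Yt^{-5/4}.
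\]
Integration yields
\begin{equation}\label{inv}
\Lambda(g(t))=\Lambda_0\sqrt t\,e^{O(\delta)},\qquad t_1\le t\le t_\delta ,
\end{equation}
with an absolute implied constant. In particular, $t_\delta$ is finite. If $\delta$ is small in terms of $D$, then on this interval
\[
|\beta|\sqrt t\le2D\Lambda(g)<g^3/2\le g^2v\sqrt t .
\]
So it is the first inequality in (\ref{window}) that fails: $g(t_\delta)=\delta$. By (\ref{inv}), $t_\delta\to\infty$ as $\kappa\to0$.

Beyond $t_\delta$ we no longer expand, and use Subsection~\ref{sec:comp} instead. Run the evolution associated with $Z$ up to $t_\delta$, and let $u^*$ be the measure with tail $U^*(y)=\sqrt{t_\delta}\,U_{t_\delta}(\sqrt{t_\delta}\,y)$. For small $\kappa$, Eqs.~(\ref{expand}) and (\ref{inv}) and properties (i) and (ii) give
\begin{equation}\label{star}
\|U^*-\delta G_1-\delta^2\Psi_1\|_1\le C\delta^3,\qquad Z(u^*)=\Lambda(\delta)\,e^{O(\delta)}\,\frac{Z(u)}{\Lambda_0},
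\end{equation}
where $\|\cdot\|_1$ is our norm at $t=1$.

Consider a second system, marked by hats, with its own small $\hat\kappa$ and its own law of $\hat Y$. Stop it at the level $\hat\delta=\delta+C_1\delta^3$. For all $a>0$,
\[
\int_0^aG_1\ge\tfrac12\min(a,1),\qquad \Big|\int_0^af\Big|\le\min(a,1)\|f\|_1 .
\]
If the absolute constant $C_1$ is large and $\delta$ is small, (\ref{star}) therefore gives $\int_0^aU^*\le\int_0^a\hat U^*$ for all $a$. Property (iii) and $\Lambda(\hat\delta)/\Lambda(\delta)=e^{O(\delta)}$ now imply
\[
\frac{Z(u)}{\Lambda_0}\le e^{C\delta}\,\frac{Z(\hat u)}{\hat\Lambda_0}\qquad\text{for all sufficiently small $\kappa$ and $\hat\kappa$.}
\]
Fixing one of the two couplings shows that these ratios stay away from $0$ and $\infty$. Take the upper limit in $\kappa$, the lower limit in $\hat\kappa$, and then $\delta\to0$. Since the two systems can be exchanged, $Z(u)/\Lambda_0$ has a positive finite limit, which is the same for every law of $Y$.

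For $Z=V(\cdot,0)$, the assumption on $\beta$ holds with $D=0$. Call the limit $K$. For $Z=b$, it then holds with $D=2K$, because $b(u)=V(u,\beta_c)\le V(u,0)$.

\begin{result}\label{r2}
There are universal constants $0<K_c\le K<\infty$ such that, for identical individuals and any fixed law of $Y$ with $\E Y^2<\infty$, as $\kappa\to0$,
\begin{align*}
Q_\infty\big|_{\beta=0}&\sim K\,\frac m\ell\,(\kappa m)^{1-2\ln2}\exp\Big(-\frac\pi{4\kappa m}\Big),\\
\beta_c&\sim-\frac{K_c}\ell\,(\kappa m)^{2-2\ln2}\exp\Big(-\frac\pi{4\kappa m}\Big),
\end{align*}
where $m=\E Y$ and $\ell$ is given by (\ref{ell}).
\end{result}

The law $1/\sqrt t$ of a balanced population is thus destroyed by any positive feedback. By (\ref{inv}), however, the coupling $g$ reaches a fixed small level only after a time $\exp[(1+o(1))\pi/(2\kappa m)]$.

\section{Distributions of the time deficit leading to a new power law regime}\label{sec:div}

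\subsection{Regular distributions: derivation of a gap in the exponents}\label{sec:gap}

Let $\beta$ have a bounded density $\psi$, and put $V=\kappa Q_\infty$. An individual with $\beta=-V$ is asymptotically at balance, and we call her \emph{marginal}. We assume that $\psi$ has a left limit $A>0$ at $-V$. This holds, for instance, for every Gaussian density.

The drift of the marginal individual is $w(t)=\kappa(Q(t)-Q_\infty)$. It decreases to zero, so $W(t)=\int_0^tw$ is concave and $W(t)/t\to0$. We label individuals by $c=-\beta-V$, and write
\[
X^c_t=Y+B_t+W(t)-ct,\qquad \T_c=\inf\{t:X_t^c\le0\}.
\]
Let $p(t)=\Pr\{\T_0>t\}$ and $p=\lim p(t)$. Self-consistency reads
\begin{equation}\label{self}
w(t)=\kappa\int\psi(-V-c)\Pr\{t<\T_c<\infty\}\,dc ,
\end{equation}
and $\T_c$ is almost surely finite for $c>0$.

\subsubsection{Three estimates}

By optional stopping,
\begin{equation}\label{M}
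M(t):=\E[X_t^0;\T_0>t]=m+\int_0^tw(s)p(s)\,ds .
\end{equation}
The definition of $M$ also gives $M(t)\le m+\sqrt t+W(t)p(t)$. For $c>0$, the event $\T_c>t$ requires $\T_0>t$ and $c<X^0_t/t$. Hence
\begin{equation}\label{up1}
\int_0^\infty\Pr\{\T_c>t\}\,dc\le M(t)/t .
\end{equation}

For $c=-a<0$, the drift is always at least $a$, so absorption after time $t$ has conditional probability at most $e^{-2aX_t^c}$. By Girsanov's formula and $B_t\le X_t^0$,
\[
\Pr\{t<\T_c<\infty\}\le\E\big[e^{-2aX_t^0+aB_t-a^2t/2};\T_0>t\big]\le p(t)e^{-a^2t/2}.
\]
Therefore
\begin{equation}\label{up2}
\int_{-\infty}^0\Pr\{t<\T_c<\infty\}\,dc\le p(t)\sqrt{\pi/(2t)} .
\end{equation}

For a lower bound, let $0<\varepsilon<1$ and $c=(1-\varepsilon)W(t)/t$. Concavity gives $W(s)-cs\ge\varepsilon W(s)$ on $[0,t]$. Using (\ref{tv}) up to a time $s_0\le t$, we obtain
\begin{equation}\label{low}
\Pr\{\T_c>t\}\ge p(s_0)-c\sqrt{s_0}-\Pr\{B_s\le-\varepsilon W(s)\ \text{for some}\ s\in[s_0,t]\}.
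\end{equation}
The same lower bound holds for every individual whose label lies in $(0,c)$.

\subsubsection{The marginal individual completes the task almost surely ($p=0$)}

Both $B_t^+=\max(B_t,0)$ and the event $\T_0>t$ are increasing in the increments of $B$. Such functionals are positively correlated, by Harris' inequality \cite{Har}. Hence
\[
M(t)\ge\E[B_t^+;\T_0>t]\ge p(t)\sqrt{t/(2\pi)} .
\]
Together with (\ref{self}), (\ref{up1}) and (\ref{up2}), this gives
\[
p(t)=O\big(M(t)/\sqrt t\big),\qquad w(t)=O\big(M(t)/t\big).
\]
By (\ref{M}), $tM'/M=O(p(t))\to0$, so $M=t^{o(1)}$. Then $M'=w(t)p(t)\le t^{-3/2+o(1)}$ is integrable. Thus $M$ is bounded and $w=O(1/t)$.

Conversely, drop $W$ from $X^c$. The explicit first-passage law with constant drift then shows that $\Pr\{\T_c>t\}$ is at least a constant times $1/\sqrt t$, for $0<c<1/\sqrt t$ and large $t$. Since $A>0$, Eq.~(\ref{self}) gives $w\asymp1/t$.

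\subsubsection{The marginal individual may never complete the task ($p>0$)}

In this case $W(t)/\sqrt t\to\infty$. Otherwise $W(t_n)\le L\sqrt{t_n}$ along some sequence $t_n\to\infty$. By the zero-one law, $B_{t_n}<-(L+1)\sqrt{t_n}$ infinitely often almost surely, and $p$ would vanish.

Fix $\varepsilon>0$, and choose $c_0>0$ such that $\psi(-V-c)\le A+\varepsilon$ for $0<c<c_0$. As soon as $W(t)/t<c_0$,
\[
\int_{c_0}^\infty\Pr\{\T_c>t\}\,dc\le\E(X_t^0/t-c_0)^+\le(m+\sqrt t)/t .
\]
With (\ref{up1}) and (\ref{up2}), this gives $tw\le\kappa(A+\varepsilon)p(t)W+O(\sqrt t)$.

For the lower bound, take $s_0=\varepsilon^2/c^2$ in (\ref{low}). As $t\to\infty$, we have $s_0\to\infty$ and $s_0/t\to0$. On $[s_0,t]$,
\[
W(s)\ge\max(z_*\sqrt s,\,cs),\qquad z_*=\inf_{s\ge s_0}W(s)/\sqrt s\to\infty .
\]
After rescaling time by $c^2$, the last term in (\ref{low}) is at most
\[
\Pr\{B_s\le-\varepsilon\max(z_*\sqrt s,\,s)\ \text{for some}\ s\ge\varepsilon^2\},
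\]
which tends to zero because $B_s/s\to0$. Hence $\liminf tw/W\ge\kappa A(1-\varepsilon)(p-\varepsilon)$.

Letting $\varepsilon\to0$ in both bounds, we obtain
\begin{equation}\label{index}
\frac{tW'(t)}{W(t)}\to r=\kappa Ap .
\end{equation}
So $W$ is $t^r$ times a slowly varying function, and $w\sim rW/t$. Concavity forces $r\le1$, while $W/\sqrt t\to\infty$ forces $r\ge1/2$.

\begin{result}\label{r3}
Let $\beta$ have a bounded density with a left limit $A>0$ at $-\kappa Q_\infty$, and let $p$ be the probability that the marginal individual never completes the task. If $p=0$, then $Q(t)-Q_\infty\asymp1/t$. If $p>0$, then $Q(t)-Q_\infty$ is $t^{-\alpha}$ times a slowly varying function, with
\[
\alpha=1-\kappa Ap\in[0,1/2].
\]
In particular, no exponent strictly between $1/2$ and $1$ is possible.
\end{result}

\subsection{Semi-Gaussian and similar distributions: derivation of the phase diagram}

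We now show that the second case occurs. Suppose that nobody is overloaded in the absence of feedback, and that the density is largest at balance:
\begin{equation}\label{H}
\psi(\beta)=0\ \ (\beta>0),\qquad \psi\le A,\qquad \psi(\beta)=A+O(|\beta|)\ \ (\beta\uparrow0).
\end{equation}
The semi-Gaussian density of width $\beta_0$ used in Ref.~\cite{SS} satisfies (\ref{H}) with $A=\sqrt{2/\pi}/\beta_0$.

From here on, $W(t)=\kappa\int_0^tQ$ and $c=-\beta$, so that $p(t)$ and $p$ refer to the individual with $\beta=0$. This agrees with the previous notation when $Q_\infty=0$. The bound (\ref{low}) used only the concavity of $W$, and remains valid in all cases. We study $r(\kappa)=\kappa Ap$.

\subsubsection{Criterion for a plateau}

If $Q_\infty=0$, Result~\ref{r3} gives $r=0$ or $1/2\le r\le1$. If $V=\kappa Q_\infty>0$, all individuals with $c>V$ complete the task, and
\[
V=\kappa\int_0^V\psi(-c)\Pr\{\T_c=\infty\}\,dc<\kappa ApV .
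\]
The inequality is strict because, for $c>0$, the event $\{\T_c\le1<\T_0\}$ has positive probability, and a drift of at least $V$ then gives a positive chance that $\T_0=\infty$. We conclude that
\begin{equation}\label{plateau}
Q_\infty>0\quad\Longleftrightarrow\quad r>1 .
\end{equation}
This case occurs for large $\kappa$. Indeed, by (\ref{sub}), $V\ge1$ as soon as $\kappa\,\E[1-e^{-2(1+\beta)^+Y}]\ge1$.

Both $p$ and $Q_\infty$ are infima over $t$ of continuous nondecreasing functions of $\kappa$. They are therefore nondecreasing and right-continuous. Let $\kappa_1=\inf\{\kappa:p>0\}$. Since $r\ge1/2$ for $\kappa>\kappa_1$, we have $\kappa_1\ge1/(2A)$ and $r(\kappa_1)\ge1/2$. Moreover, $r$ is strictly increasing on $[\kappa_1,\infty)$.

\subsubsection{Stability of growth faster than $\sqrt t$}

Let $\gamma\in(1/2,1)$, and let $\kappa_0,p_0>0$ satisfy $\kappa_0Ap_0>\gamma$. Choose $\varepsilon\in(0,1)$ with $\kappa_0A(1-\varepsilon)^2(p_0-2\varepsilon)>\gamma$. Take any $s_0$ so large that
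\[
\Delta(s_0):=\Pr\{B_s\le-\varepsilon s^\gamma\ \text{for some}\ s\ge s_0\}\le\varepsilon .
\]
Then choose $s_1>s_0$ such that $s_1^{\gamma-1}\sqrt{s_0}\le\varepsilon$ and $\psi\ge(1-\varepsilon)A$ on $[-s_1^{\gamma-1},0)$. None of these choices involves the law of $Y$. We claim that
\begin{equation}\label{trap}
\kappa\ge\kappa_0,\ \ p(s_0)\ge p_0,\ \ W(s)>s^\gamma\ \text{on}\ [s_0,s_1]
\quad\Longrightarrow\quad p\ge p(s_0)-\Delta(s_0).
\end{equation}

It suffices to show that $W(s)>s^\gamma$ for all $s\ge s_0$. At a first time $t>s_1$ with $W(t)=t^\gamma$, we would have $tW'(t)\le\gamma t^\gamma$. But (\ref{low}), applied to the individuals with $0<c<(1-\varepsilon)t^{\gamma-1}$, gives
\[
tW'(t)=\kappa tQ(t)\ge\kappa_0A(1-\varepsilon)^2(p_0-2\varepsilon)\,t^\gamma>\gamma t^\gamma .
\]
This contradiction proves (\ref{trap}).

Now take any $\kappa$ with $r(\kappa)>1/2$. Choose $\gamma\in(1/2,\min(r,1))$, $\kappa_0<\kappa$ and $p_0<p$ as above. By (\ref{index}), or by linear growth if $Q_\infty>0$, we have $W(s)>s^\gamma$ for all large $s$. For large $s_0$, the premises of (\ref{trap}) thus hold strictly. They involve a bounded time interval, so they persist for nearby couplings. Letting $s_0\to\infty$ shows that $p$ is lower semicontinuous at $\kappa$, and hence continuous there.

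Since $p$ jumps at $\kappa_1$, it follows that $r(\kappa_1)=1/2$ exactly. It also follows that $r$ is continuous on $[\kappa_1,\infty)$, so there is a unique $\kappa_2>\kappa_1$ with $r(\kappa_2)=1$. As $p$ is nondecreasing and at most one, $1/A\le\kappa_2\le2\kappa_1$.

\subsubsection{Absence of slowly varying corrections}

Let $\kappa_1<\kappa<\kappa_2$, so that $W=t^{r+o(1)}$ with $1/2<r<1$. Fix $\gamma\in(1/2,r)$. The difference $p(t)-p$ is at most the probability that $B_s\le-s^\gamma$ for some $s\ge t$, for large $t$, and so decays faster than any power. By (\ref{H}) and (\ref{up1}),
\[
tW'\le\kappa A\big(m+\sqrt t+Wp(t)\big).
\]

In (\ref{low}), take $s_0=t^{1-r}$ and $\varepsilon=s_0^{1/4-\gamma/2}$. Then $c\sqrt{s_0}\le t^{-(1-r)/2+o(1)}$. Also $\varepsilon W(s)\ge s^{1/4+\gamma/2}$ for $s\ge s_0$, so the last term in (\ref{low}) decays faster than any power. Using (\ref{H}) once more, the two bounds give $tW'/W=r+O(t^{-\eta})$ for some $\eta>0$. Integration shows that $W/t^r$ has a positive finite limit, and $\kappa Q\sim rW/t$.

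\begin{result}\label{r4}
Under (\ref{H}), there are thresholds with $1/(2A)\le\kappa_1<\kappa_2\le2\kappa_1$ such that:
\begin{itemize}
\item for $\kappa<\kappa_1$, $Q(t)\asymp1/t$;
\item for $\kappa_1<\kappa<\kappa_2$, $Q(t)\sim C(\kappa)/t^{\alpha(\kappa)}$ with $0<C(\kappa)<\infty$;
\item for $\kappa>\kappa_2$, $Q_\infty>0$, and $Q_\infty\to0$ as $\kappa\downarrow\kappa_2$.
\end{itemize}
The exponent $\alpha=1-\kappa Ap$ is continuous and strictly decreasing on $[\kappa_1,\kappa_2]$, with $\alpha(\kappa_1)=1/2$ and $\alpha(\kappa_2)=0$. At the two thresholds, $Q(t)$ tends to zero and equals $t^{-\alpha}$ times a slowly varying function.
\end{result}

The mechanism can be read from (\ref{index}). At time $t$, the accumulated extra work $W(t)$ still holds back a share $p$ of the individuals with $|\beta|<W(t)/t$. They form a fraction $ApW/t$ of the population, and their own contribution to the flow of tasks closes the loop. The loop sustains itself only if $W$ outgrows the fluctuations, which are of order $\sqrt t$. This is why $r$ jumps from $0$ to exactly $1/2$, in a way that recalls the universal jump of Nelson and Kosterlitz \cite{NK}.

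\section{Impact of procrastination on the plateau and on the exponent}\label{sec:proc}

We return to $Y=\eta_0+\vartheta\mathcal E$. For identical individuals, $m=\E\eta_0+\vartheta$, so the procrastination time enters the exponential factor of Result~\ref{r2}.

For a diverse population satisfying (\ref{H}), the comparison (\ref{sub}) shows that $p$ is nondecreasing in $\vartheta$. Fix $\kappa>1/(2A)$. In (\ref{trap}), take $\kappa_0=\kappa$ and suitable $\gamma$ and $p_0<1$, with $s_0$ so large that $\kappa s>2s^\gamma$ for $s\ge s_0$. As $\vartheta\to\infty$, we have $Y\to\infty$ almost surely. Hence $p(s_0)\to1$, and $Q\to1$ uniformly on $[0,s_1]$. The premises of (\ref{trap}) then hold, and $\liminf p\ge1-\Delta(s_0)$. Since $s_0$ can be arbitrarily large, $p\to1$ and $r\to\kappa A$. Together with $\kappa_1\ge1/(2A)$ and $\kappa_2\ge1/A$, this gives our last result.

\begin{result}\label{r5}
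Under (\ref{Y}) and (\ref{H}), both thresholds are nonincreasing in $\vartheta$. As $\vartheta\to\infty$,
\[
\kappa_1\to\frac1{2A},\qquad \kappa_2\to\frac1A,\qquad \alpha(\kappa)\to1-\kappa A\quad\text{for}\ \ \frac1{2A}<\kappa<\frac1A .
\]
\end{result}

At finite $\vartheta$ we have $p<1$, so the exponent is strictly larger than this limit. With feedback, procrastination therefore changes the asymptotic exponent, whereas for independent individuals it only produces a slow cross-over.

\section{Concluding remarks}\label{sec:end}

Letting the unfinished task generate work changes both the bifurcation and the power laws of the priority queue. Identical individuals at balance develop a plateau under any positive feedback. Semi-Gaussian diversity protects the population up to a finite threshold, and then produces a whole interval of power laws slower than $1/\sqrt t$.

The results are proved for the Wiener model with an infinite population. We have not computed $K$ and $K_c$, nor the slowly varying factors at $\kappa_1$ and $\kappa_2$, and we have not fitted the model to data. The gap in Result~\ref{r3} offers a test: an asymptotic exponent such as the value $2/3$ quoted in Ref.~\cite{SS} for Firefox~2 cannot come from this feedback combined with a regular distribution of time deficits.

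\begin{thebibliography}{99}

\bibitem{Bar} A.-L. Barab\'asi, Nature 435, 207 (2005).

\bibitem{OB} J.G. Oliveira and A.-L. Barab\'asi, Nature 437, 1251 (2005).

\bibitem{Mai} T. Maillart, D. Sornette, S. Frei, T. Duebendorfer and A. Saichev, Phys. Rev. E 83, 056101 (2011), arXiv:1007.4104.

\bibitem{GL} G. Grinstein and R. Linsker, Phys. Rev. Lett. 97, 130201 (2006).

\bibitem{SS} A. Saichev and D. Sornette, Phys. Rev. E 81, 016108 (2010), arXiv:0908.2681.

\bibitem{Bre} L. Breiman, in Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol. II, Part 2, 9 (1967).

\bibitem{KR} P.L. Krapivsky and S. Redner, Am. J. Phys. 64, 546 (1996).

\bibitem{OV} J.G. Oliveira and A. Vazquez, Physica A 388, 187 (2009).

\bibitem{Vaz} A. Vazquez, Absorbing phase transition in a queueing model of coupled adaptive agents, arXiv:2608.14398 (2026).

\bibitem{HL} B. Hambly and S. Ledger, Ann. Appl. Probab. 27, 2698 (2017), arXiv:1605.00669.

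\bibitem{HLS} B. Hambly, S. Ledger and A. S{\o}jmark, Ann. Appl. Probab. 29, 2338 (2019), arXiv:1801.07703.

\bibitem{HM} B. Hambly and J. Meier, McKean-Vlasov equations with positive feedback through elastic stopping times, arXiv:2203.10787 (2022).

\bibitem{TT} W. Tang and L.-C. Tsai, Ann. Probab. 46, 1597 (2018), arXiv:1512.04493.

\bibitem{And} P.W. Anderson, J. Phys. C 3, 2436 (1970).

\bibitem{BKL} J. Bricmont, A. Kupiainen and G. Lin, Comm. Pure Appl. Math. 47, 893 (1994).

\bibitem{BGT} N.H. Bingham, C.M. Goldie and J.L. Teugels, Regular Variation, Cambridge University Press (1987), Theorem 1.7.2: if $\int_0^tw\sim t^rL(t)$ with $r>0$, $L$ slowly varying and $w$ monotone, then $w\sim rt^{r-1}L(t)$.

\bibitem{Har} T.E. Harris, Proc. Cambridge Philos. Soc. 56, 13 (1960).

\bibitem{NK} D.R. Nelson and J.M. Kosterlitz, Phys. Rev. Lett. 39, 1201 (1977).

\end{thebibliography}
\end{document}
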